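\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{times}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\E}{E}
\newcommand{\diff}{\mathrm d}
\newcommand{\Rdet}{R_{\mathrm{det}}}
\newcommand{\Rrand}{R_{\mathrm{rand}}}

\begin{document}

\title{Inverse Binomial Sampling with Arbitrarily Dependent Trials:\\ Twice the Optimum Risk Can Be Guaranteed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Inverse binomial sampling is studied when the success probability of each trial may depend on the past in any way. The quantity to be estimated is the average of these probabilities, and the loss is a bowl-shaped function of the relative error. Let $\eta^*$ be the optimum risk for a constant probability. It is proved that, for any required number of successes, a non-randomized estimator that is asymptotically optimum in the constant case has risk at most $2\eta^*$ under every form of dependence. No smaller universal factor is possible for non-randomized estimators. The form of minimax estimators is determined, and the loss functions for which $\eta^*$ itself can still be guaranteed are characterized. For relative intervals, the best confidence that can be guaranteed without randomization is found exactly. For large samples and high confidence, randomization lowers the factor from $2$ to a value between $1.29$ and $1.33$.
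\end{abstract}

\section{Introduction}
\label{sec: intro}

In \emph{inverse binomial sampling} \citep{Haldane45}, binary trials are observed until $r$ successes have occurred. When the trials are independent with a common success probability $p$, the number of trials $N$ yields estimates whose relative accuracy can be guaranteed without knowing $p$. \citet{Mendo10} found the largest confidence that can be guaranteed for a relative interval. \citet{Mendo12} extended the asymptotic analysis to a general loss $L(\hat p/p)$. Under regularity conditions, the least possible limit superior of the risk as $p \to 0$ is
\begin{equation}
\label{eq: eta star}
\eta^* = \min_{\Omega>0} \E[L(\Omega/G_r)],
\end{equation}
where $G_r$ is a gamma variable of shape $r$. This value is achieved by $\Omega^*/N$, where $\Omega^*$ is the minimizer in \eqref{eq: eta star}. If $N$ is replaced by a sum of $N$ independent exponential variables, as in \citet{Huber17}, the risk equals $\eta^*$ for all $p$. Thus $\eta^*$ is the minimax risk for a constant probability.

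Often the probability is not constant. Errors in a communication link come in bursts, and the system may react to them. The stopping rule can still be applied, and the natural quantity to estimate is then the average $\bar p$ of the conditional success probabilities of the observed trials. This paper asks how much of the guarantee $\eta^*$ survives if \emph{nothing} is assumed about these probabilities. \citet{Mendo09} mentions non-independent trials as a possible extension, but this minimax question does not seem to have been posed.

The answer is that $\Omega^*/N$ has risk at most $2\eta^*$, for every $r$, every bowl-shaped loss and every form of dependence. The factor $2$ is the best possible for non-randomized estimators, even if they use the positions of all the successes. The factor can be reduced to $1$ if and only if a certain smoothed version of the loss is convex. In addition, randomization gives a substantial gain at ordinary confidence levels. For a constant probability it gives none at those levels \citep[theorem~3]{Mendo10}.

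The closest earlier work is of three kinds. For a fixed number of independent, non-identical trials, optimum confidence bounds on $\bar p$ have been derived from the inequalities of \citet{Hoeffding56} by \citet{Mattner15} and \citet{Bancal22}. For dependent trials, there are tail bounds that relate the number of successes to the sum of the conditional probabilities \citep{Dubins65,Freedman73,Kato20}. Sharp bounds of this type are the subject of a recent preprint \citep{Sharp26}, which uses a strategy of vanishingly small steps below a threshold, attributed there to Rosen. The one-sided extremal probabilities used here as a tool (Lemma~\ref{lem: one-sided}) belong to that line of work, and no novelty is claimed for them. They do not by themselves give the factor $2$, because their ratio to the corresponding gamma tail can approach $e$. Finally, in the Gaussian limit, adaptive control of the variance is known to double a tail probability \citep{Peng20}. That effect explains the sharpness of the factor $2$. The validity of the factor for every finite $r$ has a different origin, namely the optimality of $\Omega^*$ combined with a classical problem of Ramanujan.

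The model is set up in Section~\ref{sec: prel}, and the main results are stated in Section~\ref{sec: res}. Specific loss functions are treated in Section~\ref{sec: disc}. Appendix~\ref{sec: proofs} contains the proofs.

\section{Preliminaries}
\label{sec: prel}

Let $r \geq 1$ be an integer. A \emph{source} is a sequence $X_1, X_2, \ldots$ of random variables with values in $\{0,1\}$, adapted to a filtration $(\mathcal H_i)_{i \geq 0}$, such that the index $N$ of the $r$-th success is almost surely finite. For any source, let
\begin{equation}
p_i = \Pr[X_i = 1 \mid \mathcal H_{i-1}], \qquad \Lambda = \sum_{i=1}^N p_i, \qquad \bar p = \frac{\Lambda}{N}.
\end{equation}
Since $\Pr[X_i=1,\, p_i=0]=0$, the variable $\Lambda$ is almost surely positive. If all $p_i$ equal $p$, then $\bar p = p$.

The observations are equivalent to the set $S$ of the indices of the first $r$ successes. In this model $N = \max S$ is not sufficient. An \emph{estimator} is therefore defined as a random variable $\hat p \in [0,\infty]$ whose conditional distribution, given the whole source, is a specified function of $S$. It is \emph{non-randomized} if each of these distributions is a point mass.

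The following notation is used throughout. $G_k$ is the sum of the first $k$ terms of a sequence of independent exponential variables with mean $1$. Given a loss function $L: (0,\infty) \to [0,\infty)$,
\begin{equation}
\bar\eta_k(\Omega) = \E[L(\Omega/G_k)].
\end{equation}
The standard normal tail function is $\bar\Phi$, and $W$ is a standard Brownian motion.

All loss functions in the paper are subject to three conditions.

\begin{assumption}
\label{as: bowl}
$L$ is bowl-shaped: for some $x_0>0$ it is non-increasing on $(0,x_0]$ and non-decreasing on $[x_0,\infty)$. It is lower semicontinuous, and not almost everywhere constant.
\end{assumption}

\begin{assumption}
\label{as: growth}
$L(x) \leq C(x^K + x^{K'})$ for some constants $C$ and $K \leq K' < r$.
\end{assumption}

\begin{assumption}
\label{as: min}
$\bar\eta_r$ attains its minimum $\eta^*$ over $(0,\infty)$ at some point $\Omega^*$.
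\end{assumption}

No symmetry, convexity or continuity is required. Examples are normalized square error $(x-1)^2$ for $r \geq 3$, normalized absolute error $|x-1|$ for $r \geq 2$, and, for $\mu_1,\mu_2>1$, the loss associated with a relative interval,
\begin{equation}
\label{eq: L conf}
L(x) = \begin{cases} 0 & \text{if } 1/\mu_2 \leq x \leq \mu_1, \\ 1 & \text{otherwise.} \end{cases}
\end{equation}
For the last one, writing $M = \mu_1\mu_2$, it holds that $\Omega^*/\mu_1 = r \log M/(M-1)$ \citep{Mendo10}. The values $L(0)$ and $L(\infty)$ are defined as the corresponding limits, which may be infinite. This makes $L$ lower semicontinuous on $[0,\infty]$, and defines $\bar\eta_r$ on $[0,\infty]$.

The \emph{guaranteed risk} of an estimator is
\begin{equation}
R(\hat p) = \sup \E[L(\hat p/\bar p)].
\end{equation}
Here and below, a supremum with no indicated range is over all sources. The infimum of $R(\hat p)$ over non-randomized estimators is denoted by $\Rdet$, and the infimum over all estimators by $\Rrand$.

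For $\hat p = \Omega/N$ the ratio $\hat p/\bar p$ equals $\Omega/\Lambda$, so the risk depends only on the distribution of $\Lambda$. The analysis therefore begins with extremal problems for $\Lambda$. These give a bound on the guaranteed risk of $\Omega^*/N$. It is then shown that nothing is gained by estimators of a more complicated form.

\section{Main results}
\label{sec: res}

Consider $a \in \mathbb R$ and $a+1 \leq b \leq \infty$. Let $\mathcal C_{a,b}$ be the set of functions $h: \mathbb R \to [0,1]$ that are convex on $[a,b]$ and equal to $1$ outside $(a,b)$. Define a Markov operator $Q$ by
\begin{equation}
\label{eq: Q}
Qf(y) = \begin{cases}
e^{y-b} f(b) + \int_y^b e^{y-t} f(t-1) \,\diff t & \text{if } a+1 \leq y \leq b, \\
(a+1-y) f(a) + (y-a)\, Qf(a+1) & \text{if } a \leq y < a+1, \\
f(y) & \text{otherwise.}
\end{cases}
\end{equation}
If $b=\infty$, the term in $f(b)$ is omitted and $[a,b]$ means $[a,\infty)$. Let $\xi_0,\xi_1,\ldots$ be the Markov chain with operator $Q$ and $\xi_0=r$.

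\begin{theorem}
\label{th: exact}
For every $h \in \mathcal C_{a,b}$,
\begin{equation}
\sup \E[h(\Lambda)] = Q^r h(r) = \E[h(\xi_r)].
\end{equation}
The supremum is approached along a family of sources that does not depend on $h$, and along which $\Lambda$ converges in distribution to $\xi_r$.
\end{theorem}

These sources behave as follows. They use very small probabilities while the conditional expectation of $\Lambda$ lies in $[a+1,b)$. If it falls in $(a,a+1)$, they use a single large probability, chosen so that a success takes it exactly to $a$. Once it reaches $a$ or $b$, they freeze it by making all remaining trials sure successes.

The extremal sources change with $a$ and $b$. To deal with general losses, a single distribution is needed with which all tails of $\Lambda$ can be compared. Ramanujan's numbers $\theta_k$ are defined by
\begin{equation}
\label{eq: theta}
\frac{e^k}{2} = \sum_{j=0}^{k-1} \frac{k^j}{j!} + \theta_k \frac{k^k}{k!}, \qquad k = 0,1,2,\ldots
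\end{equation}
They decrease from $\theta_0=1/2$ to the limit $1/3$ \citep{Szego28,Watson29}. Let $G^\circ$ be the mixture of $G_r$ and $G_{r+1}$ with weights $1-\theta_r$ and $\theta_r$. By \eqref{eq: theta}, its median is exactly $r$.

\begin{proposition}
\label{prop: tails}
For every source and every $t>0$,
\begin{equation}
\label{eq: tails}
\Pr[\Lambda \geq t] \leq 2\Pr[G^\circ \geq t], \qquad \Pr[\Lambda \leq t] \leq 2\Pr[G^\circ \leq t].
\end{equation}
\end{proposition}

Both bounds hold with equality for $t=r$ if all $p_i$ equal $1$. The first one is false if $G^\circ$ is replaced by $G_r$: by Lemma~\ref{lem: one-sided}, $\sup\Pr[\Lambda \geq t]/\Pr[G_r \geq t] \to e$ as $t \to \infty$. However, the component $G_{r+1}$ costs nothing at the optimum. The reason is the identity of \citet[proposition~1]{Mendo12},
\begin{equation}
\label{eq: identity}
\Omega\, \bar\eta_r'(\Omega) = r \left( \bar\eta_r(\Omega) - \bar\eta_{r+1}(\Omega) \right),
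\end{equation}
which gives $\bar\eta_{r+1}(\Omega^*) = \eta^*$. This leads to the central result.

\begin{theorem}
\label{th: two}
For every $r \geq 1$, every loss function satisfying Assumptions~\ref{as: bowl}--\ref{as: min} and every source, the estimator $\hat p = \Omega^*/N$ satisfies
\begin{equation}
\E[L(\hat p/\bar p)] \leq 2\eta^*.
\end{equation}
\end{theorem}

The extremal sources leave a visible trace, namely a final run of consecutive successes. An estimator might try to detect such patterns and correct for them. The next theorem shows that this cannot improve the guaranteed risk.

\begin{theorem}
\label{th: reduction}
The infimum $\Rdet$ is attained by an estimator $\Omega/N$ with $\Omega \in [0,\infty]$ constant. The infimum $\Rrand$ is attained by an estimator $Z/N$ with $Z \in [0,\infty]$ independent of the source. Moreover, $\Rrand \geq \eta^*$.
\end{theorem}

The proof uses Ramsey's theorem. This way of removing the dependence of a decision rule on numerical values was used in other contexts by \citet{Moran85} and \citet{Correa19}.

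\begin{corollary}
$\eta^* \leq \Rrand \leq \Rdet \leq 2\eta^*$.
\end{corollary}

The last two theorems concern the two ends of this chain. The first identifies the loss functions for which dependence has no cost.

\begin{theorem}
\label{th: free}
The following statements are equivalent:
\begin{enumerate}
\item[(a)] Some estimator, possibly randomized, has $R(\hat p) \leq \eta^*$.
\item[(b)] $R(\Omega^*/N) = \eta^*$.
\item[(c)] The function $s \mapsto \int_0^\infty e^{-u} L(\Omega^*/(s+u)) \,\diff u$ is convex on $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{th: sharp}
Consider the loss \eqref{eq: L conf}, and let $r \to \infty$ with $\sqrt r \log M \to 2z$, where $z>0$ is fixed. Then $\eta^* \to 2\bar\Phi(z)$, and the following hold.
\begin{enumerate}
\item[(a)] Both $\Rdet$ and $R(\Omega^*/N)$ converge to
\begin{equation}
\label{eq: lim det}
\Pr\Big[\max_{0 \leq t \leq 1} |W_t| \geq z\Big] = 4\sum_{k=0}^\infty (-1)^k \bar\Phi((2k+1)z).
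\end{equation}
\item[(b)] For any $d \in (0,z)$, if $Z/\mu_1$ is uniformly distributed between $r-(z+d)\sqrt r$ and $r-(z-d)\sqrt r$, then
\begin{equation}
\label{eq: lim rand}
\limsup_{r \to \infty} R(Z/N) \leq \frac 1 d \int_{z-d}^{z+3d} \bar\Phi(u) \,\diff u.
\end{equation}
\item[(c)] For all sufficiently large $z$,
\begin{equation}
1.29 \leq \liminf_{r \to \infty} \frac{\Rrand}{\eta^*} \leq \limsup_{r \to \infty} \frac{\Rrand}{\eta^*} \leq 1.33.
\end{equation}
\end{enumerate}
\end{theorem}

The ratio of \eqref{eq: lim det} to $2\bar\Phi(z)$ tends to $2$ as $z \to \infty$, which gives the following.

\begin{corollary}
The supremum of $\Rdet/\eta^*$ over all $r$ and all loss functions satisfying Assumptions~\ref{as: bowl}--\ref{as: min} equals $2$.
\end{corollary}

\section{Discussion and applications}
\label{sec: disc}

Theorem~\ref{th: two} gives a simple design rule. To guarantee a risk $\eta_0$ for an arbitrary source, it is enough to choose $r$ as for a constant probability with target $\eta_0/2$, and to use $\Omega^*/N$. More can be said for particular losses.

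\subsection{Confidence}

For the loss \eqref{eq: L conf}, $1-R(\hat p)$ is the guaranteed probability that $[\hat p/\mu_1, \hat p\mu_2]$ contains $\bar p$. Its best value without randomization can be computed for every $r$. Let $c_0 = 1$. For $k \geq 1$, writing $\tilde y = \max\{y,1\}$, let
\begin{equation}
\label{eq: c}
c_k(y,\ell) = \min\{y,1\} \int_{\tilde y}^{\ell} e^{\tilde y - t}\, c_{k-1}(t-1,\ell) \,\diff t \quad \text{if } y>0,\ \tilde y < \ell,
\end{equation}
and $c_k(y,\ell)=0$ otherwise.

\begin{proposition}
\label{prop: conf}
For $0<a<b$, the infimum of $\Pr[a/N \leq \bar p \leq b/N]$ over all sources is $c_r(r-a,b-a)$. The largest confidence that a non-randomized estimator can guarantee is
\begin{equation}
1-\Rdet = \max_{a>0} c_r(r-a,(M-1)a).
\end{equation}
\end{proposition}

As an illustration of Theorem~\ref{th: sharp}, take $z=1.96$ and $r$ large, so that the optimum error probability for constant $p$ is $5\%$. Under arbitrary dependence, the best non-randomized estimator has a worst-case error probability of $10.0\%$. With $d=0.4$, the randomized estimator in \eqref{eq: lim rand} keeps it below $6.4\%$, for intervals of the same relative width. The gain arises because the source no longer knows at which level to freeze the error. The exact constant in part~(c) of the theorem is not determined here.

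The doubling is caused by the reaction of the probabilities to the outcomes. Variation alone costs much less.

\begin{proposition}
\label{prop: indep}
Let $0 < a \leq r-1$ and $b \geq r+1$. Over the sources in which all $p_i$ are $\mathcal H_0$-measurable, the infimum of $\Pr[a/N \leq \bar p \leq b/N]$ is $\Pr[a \leq G_r \leq b-1]$.
\end{proposition}

This class includes independent trials with arbitrary probabilities, and trials that are conditionally independent given a random environment. For these sources, the worst-case error probability of $\Omega^*/N$ in the regime of Theorem~\ref{th: sharp} still tends to $2\bar\Phi(z)$.

\subsection{Mean square error and mean absolute error}

For $L(x)=(x-1)^2$ and $r \geq 3$, it holds that $\Omega^*=r-2$ and $\eta^*=1/(r-1)$ \citep{Mendo12}. Hence $\hat p = (r-2)/N$ satisfies
\begin{equation}
\E\left[ \left( \frac{\hat p - \bar p}{\bar p} \right)^2 \right] \leq \frac{2}{r-1}
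\end{equation}
for every source. The factor $2$ is not claimed to be sharp for this loss, but some factor greater than $1$ is unavoidable. Indeed, the function in Theorem~\ref{th: free}(c) is smaller than $1$ for $s>\Omega^*$ and tends to $1$ as $s \to \infty$, so it is not convex. The same reasoning gives $\Rrand>\eta^*$ for $L(x)=|x-1|$ and all $r \geq 2$.

\subsection{Losses that are convex in the reciprocal}

Condition (c) of Theorem~\ref{th: free} holds whenever $L(1/x)$ is convex in $x$. Examples are $|1/x-1|$, $(1/x-1)^2$, $1/x+\log x-1$ and, for $r \geq 2$, the symmetric inverse-linear loss $\max\{x,1/x\}-1$. For these losses $\Omega^*/N$ is minimax among all estimators, and dependence has no cost. For instance, $\hat p = (r+1)/N$ satisfies
\begin{equation}
\E\left[ \left( \frac{\hat p - \bar p}{\hat p} \right)^2 \right] \leq \frac{1}{r+1}
\end{equation}
for every source, and no estimator guarantees a smaller value. Thus the optimum guarantee on square error survives dependence if the error is normalized by the estimate, but not if it is normalized by the true value.

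\appendix

\section{Proofs}
\label{sec: proofs}

For $0 \leq n \leq N$, define
\begin{equation}
J_n = r - \sum_{i=1}^n X_i, \qquad Y_n = J_n + \sum_{i=1}^n p_i.
\end{equation}
Thus $Y_0=r$, $Y_N=\Lambda$ and $Y_n \geq J_n$. A trial with conditional probability $p$ changes the state $(J_n,Y_n)=(k,y)$ to $(k-1,y+p-1)$ if it succeeds, and to $(k,y+p)$ otherwise.

\begin{lemma}
\label{lem: verif}
Let $V_k: [k,\infty) \to [0,\infty]$, $k=0,\ldots,r$, be Borel functions such that
\begin{equation}
p V_{k-1}(y+p-1) + (1-p) V_k(y+p) \leq V_k(y)
\end{equation}
for $1 \leq k \leq r$, $y \geq k$ and $0<p \leq 1$. Then $\E[V_0(\Lambda)] \leq V_r(r)$ for every source.
\end{lemma}

\begin{proof}
It may be assumed that $V_r(r)<\infty$. The process $V_{J_n}(Y_n)$, stopped at $N$, is a non-negative supermartingale. It starts at $V_r(r)$ and converges to $V_0(\Lambda)$, so Fatou's lemma gives the result.
\end{proof}

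\begin{proof}[Proof of Theorem~\ref{th: exact}]
Let $f \in \mathcal C_{a,b}$ and $g=Qf$. It will be shown that $g \in \mathcal C_{a,b}$ and that
\begin{equation}
\label{eq: bellman}
p f(y+p-1) + (1-p) g(y+p) \leq g(y), \qquad y \in \mathbb R,\ 0<p \leq 1.
\end{equation}
Lemma~\ref{lem: verif} with $V_k = Q^k h$ then gives $\E[h(\Lambda)] \leq Q^r h(r)$. If $b=a+1$, then $g \equiv 1$ and both claims are trivial, so let $b>a+1$.

\emph{Convexity.} By \eqref{eq: Q}, $g$ takes values in $[0,1]$, equals $1$ outside $(a,b)$, is continuous on $[a,b]$ and is affine on $[a,a+1]$. Let $\tilde f$ agree with $f$ on $[a,b-1]$, and on $[b-1,\infty)$ with the affine function that interpolates $f$ at $b-1$ and $b$. If $b=\infty$, let $\tilde f = f$. Then $\tilde f$ is convex on $[a,\infty)$. By the lack of memory of the exponential distribution,
\begin{equation}
\label{eq: smooth}
g(y) = \E[\tilde f(y-1+G_1)], \qquad a+1 \leq y \leq b,
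\end{equation}
so $g$ is convex on $[a+1,b]$. At $a+1$ its left derivative is $g(a+1)-f(a)$, and its right derivative is $g(a+1)-f(a+)$. Since $f(a+) \leq 1 = f(a)$, it follows that $g \in \mathcal C_{a,b}$. Moreover, the left derivative satisfies
\begin{equation}
\label{eq: left der}
g'(t-) = g(t)-f(t-1), \qquad a+1 \leq t \leq b.
\end{equation}
The computation leading to \eqref{eq: smooth} also shows that $Q$ leaves affine functions unchanged. Started in $[a,b]$, the chain is therefore a martingale with values in $[a,b]$. Jensen's inequality gives $f \leq g$.

\emph{Inequality \eqref{eq: bellman}.} This is trivial unless $a<y<b$. Put $t=y+p$. There are three cases.

If $a+1 \leq t \leq b$, the left-hand side of \eqref{eq: bellman} equals $g(t)-p\,g'(t-)$ by \eqref{eq: left der}. This is at most $g(y)$ by convexity.

If $t<a+1$, then $f(t-1)=1$, and \eqref{eq: bellman} reads $(1-p)(1-g(t)) \geq 1-g(y)$. On $[a,a+1]$, the function $1-g(u)$ is a non-negative multiple of $u-a$. It remains to note that $(1-p)(t-a)-(y-a) = p(a+1-t) \geq 0$.

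If $t>b$, then $g(t)=1$, and \eqref{eq: bellman} reads
\begin{equation}
\label{eq: case 3}
p\,(1-f(y+p-1)) \geq 1-g(y).
\end{equation}
As a function of $p \in [b-y,1]$, the left-hand side is a product of two non-negative concave functions, so it is smallest at an endpoint. For $p=b-y$, \eqref{eq: case 3} is the case $t=b$, which has been proved. For $p=1$ it is the inequality $f \leq g$.

\emph{Sharpness.} For $\epsilon \in (0,1)$, consider the source defined for $n<N$ by
\begin{equation}
p_{n+1} = \begin{cases}
\min\{\epsilon, b-Y_n\} & \text{if } a+1 \leq Y_n < b, \\
a+1-Y_n & \text{if } a < Y_n < a+1, \\
1 & \text{otherwise.}
\end{cases}
\end{equation}
The values of $Y_n$ at consecutive successes form a Markov chain. Its operator $Q_\epsilon$ satisfies the second and third lines of \eqref{eq: Q}. From $y \in [a+1,b)$, the chain moves to $y-1+j\epsilon$ with probability $\epsilon(1-\epsilon)^{j-1}$, for each integer $j$ with $1 \leq j \leq (b-y)/\epsilon$. Of the remaining probability, at most $\epsilon$ goes to $b-1$, and the rest goes to $b$.

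Let $\mathcal B$ be the set of bounded Borel functions that are uniformly continuous on $(a,b)$. For $f \in \mathcal B$, convergence of Riemann sums gives $Q_\epsilon f \to Qf$ uniformly as $\epsilon \to 0$. Also $Qf \in \mathcal B$, because $Qf$ is Lipschitz on $[a,b]$. Hence
\[
\|Q_\epsilon^r f - Q^r f\|_\infty \leq \sum_{k=0}^{r-1} \|(Q_\epsilon-Q) Q^k f\|_\infty \to 0,
\]
and $\E[f(\Lambda)] = Q_\epsilon^r f(r) \to Q^r f(r)$. The set $\mathcal B$ contains $\mathcal C_{a,b}$ and all bounded Lipschitz functions, which completes the proof.
\end{proof}

The next lemma uses the Borel--Tanner probabilities
\begin{equation}
q_0(x) = e^{-x}, \qquad q_j(x) = \frac{x(x+j)^{j-1} e^{-x-j}}{j!}, \quad j \geq 1.
\end{equation}
With the convention $q_{-1}=0$, direct differentiation gives
\begin{equation}
\label{eq: q ode}
q_j'(x) = q_{j-1}(x+1) - q_j(x).
\end{equation}
It also uses functions $v_k$, $k \geq 0$, defined as follows. Each $v_k$ equals $0$ on $(-\infty,0)$ and $1$ on $[k,\infty)$. For $k \geq 1$, $v_k$ is affine on $[k-1,k]$, and
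\begin{equation}
\label{eq: v}
v_k(u) = \int_0^u e^{t-u} v_{k-1}(t) \,\diff t, \qquad 0 \leq u \leq k-1.
\end{equation}

\begin{lemma}
\label{lem: one-sided}
For $x \geq 0$ and $a>0$,
\begin{equation}
\sup \Pr[\Lambda \geq r+x] = \sum_{j=0}^{r-1} q_j(x), \qquad \sup \Pr[\Lambda \leq a] = v_r(a).
\end{equation}
\end{lemma}

\begin{proof}
In both cases Theorem~\ref{th: exact} is applied with $h$ equal to $0$ on $(a,b)$.

For the first equality take $a=0$ and $b=r+x$. Let $T_k = \sum_{j<k} q_j$. By \eqref{eq: q ode}, $T_k(u) = e^{-u} + \int_0^u e^{t-u} T_{k-1}(t+1) \,\diff t$ for $k \geq 1$. Comparing with \eqref{eq: Q}, induction gives $Q^k h(y) = T_k(b-y)$ for $1 \leq k \leq y \leq b$.

For the second take $b=\infty$. By \eqref{eq: Q}, the functions $u \mapsto Q^k h(a+k-u)$ satisfy the relations that define $v_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: tails}]
Put $\theta=\theta_r$, $\pi_k = k^k e^{-k}/k!$, $F_{-1}=0$ and
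\[
F_k(t) = e^{-t} \Bigg( \sum_{j=0}^{k-1} \frac{t^j}{j!} + \theta\, \frac{t^k}{k!} \Bigg), \qquad 0 \leq k \leq r.
\]
Then $F_r(t) = \Pr[G^\circ \geq t]$ and $F_k' = F_{k-1}-F_k$. By \eqref{eq: theta} and the monotonicity of $\theta_k$,
\begin{equation}
\label{eq: F k}
2F_k(k) = 1 - 2(\theta_k-\theta)\pi_k \leq 1, \qquad 0 \leq k \leq r.
\end{equation}

\emph{Upper tail.} For $t \leq r$ there is nothing to prove, because $2F_r(r)=1$. For $x \geq 0$ and $0 \leq k \leq r$,
\begin{equation}
\label{eq: abel}
F_k(k+x) = \sum_{j=0}^k q_j(x) F_{k-j}(k-j).
\end{equation}
This follows by induction on $k$: the two sides agree at $x=0$, and both satisfy $y_k'(x) = y_{k-1}(x+1)-y_k(x)$. From \eqref{eq: F k} and \eqref{eq: abel}, the difference $\Delta(x) = 2F_r(r+x) - \sum_{j<r} q_j(x)$ equals
\[
\Delta(x) = 2\theta q_r(x) - 2\sum_{j=1}^{r-1} (\theta_{r-j}-\theta)\pi_{r-j}\, q_j(x).
\]
By Lemma~\ref{lem: one-sided}, it must be shown that $\Delta \geq 0$. For $1 \leq j<r$, the logarithmic derivative of $q_j/q_r$ is $(j-1)/(x+j)-(r-1)/(x+r)$, which is negative. Thus $\Delta/q_r$ is non-decreasing on $(0,\infty)$. Since $\Delta(0)=q_r(0)=0$ and $q_r'(0)>0$, it suffices to check that $\Delta'(0) \geq 0$.

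It holds that $F_r'(r)=-\pi_r$, $q_0'(0)=-1$ and $q_j'(0)=\pi_j/j$ for $j \geq 1$. The numbers $\pi_j/j$ form the Borel distribution, and add up to $1$. The sequence $\sqrt j\,\pi_j$ is increasing, because $(1+1/j)^{j+1/2}>e$. Therefore
\[
\Delta'(0) = \sum_{j=r}^\infty \frac{\pi_j}{j} - 2\pi_r \geq \sqrt r\,\pi_r \int_r^\infty u^{-3/2} \,\diff u - 2\pi_r = 0.
\]

\emph{Lower tail.} Let $w_k = 2(1-F_k)$. By Lemma~\ref{lem: one-sided}, it suffices to prove that $v_k \leq w_k$ on $[0,\infty)$ for $0 \leq k \leq r$. Each $w_k$ is increasing, and $w_k(k) \geq 1$ by \eqref{eq: F k}. This settles the range $[k,\infty)$, and in particular the case $k=0$.

Let $k \geq 1$ and assume $v_{k-1} \leq w_{k-1}$. Since $w_k(0)=0$ and $w_k' = w_{k-1}-w_k$, the functions $w_k$ obey the integral relation in \eqref{eq: v}. Hence $v_k \leq w_k$ on $[0,k-1]$.

There remains the interval $[k-1,k]$, where $v_k$ is affine. The derivative
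\[
w_k'(u) = \frac{2e^{-u}u^{k-1}}{(k-1)!} \left( 1-\theta+\frac{\theta u}{k} \right)
\]
is log-concave, hence unimodal. So there is $s \in [k-1,k]$ such that $w_k$ is convex on $[k-1,s]$ and concave on $[s,k]$. The tangent to $w_k$ at $k-1$ takes the value $w_k(k-1) \geq v_k(k-1)$ at $k-1$, and the value $w_{k-1}(k-1) \geq 1 = v_k(k)$ at $k$. It therefore lies above $v_k$ on $[k-1,k]$, and convexity gives $w_k \geq v_k$ on $[k-1,s]$. On $[s,k]$, the function $w_k-v_k$ is concave and non-negative at both endpoints. This completes the induction.
\end{proof}

\begin{lemma}
\label{lem: opt}
$\bar\eta_{r+1}(\Omega^*) = \eta^*$, and $\bar\eta_r(\Omega) > \eta^*$ for all $\Omega \in [0,\infty]$ other than $\Omega^*$.
\end{lemma}

\begin{proof}
By Assumption~\ref{as: growth}, the expression
\[
\bar\eta_r(\Omega) = \frac{\Omega^r}{(r-1)!} \int_0^\infty x^{-r-1} e^{-\Omega/x} L(x) \,\diff x
\]
can be differentiated under the integral sign. This gives \eqref{eq: identity}, and hence the first claim. Integrating the derivative by parts,
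\begin{equation}
\label{eq: parts}
(r-1)!\, \Omega^{1-r} e^{\Omega/x_0}\, \bar\eta_r'(\Omega) = \int_0^\infty x^{-r} e^{\Omega(1/x_0-1/x)} \,\diff L(x),
\end{equation}
where $\diff L$ is the distributional derivative of $L$. This measure is non-positive on $(0,x_0)$ and non-negative on $(x_0,\infty)$. It is not zero, and \eqref{eq: parts} vanishes at $\Omega^*$, so it is not concentrated at $x_0$. The right-hand side of \eqref{eq: parts} is thus strictly increasing in $\Omega$. Hence $\bar\eta_r$ is strictly decreasing on $(0,\Omega^*]$ and strictly increasing on $[\Omega^*,\infty)$.

If $L(0)$ is finite, then $\bar\eta_r(\Omega) \to L(0)$ as $\Omega \to 0$ by dominated convergence, because $L(\Omega/G_r) \leq L(0)+L(1/G_r)$ for $\Omega \leq 1$. So $\bar\eta_r(0) = L(0) > \eta^*$, whether $L(0)$ is finite or not. The point $\infty$ is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: two}]
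For $t \geq 0$, let $A_t = \{\nu>0 : L(\Omega^*/\nu)>t\}$. By Assumption~\ref{as: bowl}, $A_t$ is the disjoint union of an interval with left endpoint $0$ and an unbounded interval, either of which may be empty. Since $G^\circ$ has no atoms, Proposition~\ref{prop: tails} gives $\Pr[\Lambda \in A_t] \leq 2\Pr[G^\circ \in A_t]$. Integrating over $t$ and using Lemma~\ref{lem: opt},
\[
\E[L(\Omega^*/\Lambda)] \leq 2\left( (1-\theta_r)\, \bar\eta_r(\Omega^*) + \theta_r\, \bar\eta_{r+1}(\Omega^*) \right) = 2\eta^*. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: reduction}]
Let $\mathcal P$ be the space of probability measures on $[0,\infty]$, with a metric for weak convergence. It is compact, and the point masses form a closed subset. For each $\nu>0$, the map $\Pi \mapsto \int L(\omega/\nu)\,\Pi(\diff\omega)$ is non-negative and lower semicontinuous on $\mathcal P$.

Given an estimator $\hat p$, let $\Pi_S \in \mathcal P$ be the distribution of $N\hat p$ when the set of successes is $S$. For each $m \geq 1$, partition $\mathcal P$ into finitely many cells of diameter at most $1/m$. Colour each set $S$ of $r$ positive integers by the cell that contains $\Pi_S$. By the theorem of \citet{Ramsey30}, there is an infinite set $I_m$ of positive integers all of whose $r$-element subsets have the same colour. Choose one such subset $S_m$. Along a subsequence of values of $m$, the measures $\Pi_{S_m}$ converge to some $\Pi$. Along that subsequence, $\Pi_S \to \Pi$ uniformly over $S \subset I_m$.

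Now take any source. Form a new one by placing its $i$-th trial at the $i$-th smallest element of $I_m$, and sure failures at all other positions. This leaves $\Lambda$ unchanged, and the new set of successes $S'_m$ is contained in $I_m$. Since $\hat p/\bar p = N\hat p/\Lambda$,
\[
R(\hat p) \geq \E\left[ \int L(\omega/\Lambda)\, \Pi_{S'_m}(\diff\omega) \right].
\]
Let $m \to \infty$ along the subsequence. Lower semicontinuity and Fatou's lemma give $R(\hat p) \geq \E[L(Z/\Lambda)]$, where $Z$ has distribution $\Pi$ and is independent of the source. The measure $\Pi$ does not depend on the source, so $R(\hat p) \geq R(Z/N)$. If $\hat p$ is non-randomized, $\Pi$ is a point mass.

As a function of $\Pi$, $R(Z/N)$ is a supremum of lower semicontinuous functions. It therefore attains its minimum on $\mathcal P$, and also on the set of point masses. This proves the first two claims.

Finally, if all $p_i$ equal $p$, then $\Lambda=pN$ converges in distribution to $G_r$ as $p \to 0$. By lower semicontinuity and Lemma~\ref{lem: opt},
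\begin{equation}
\label{eq: lower}
R(Z/N) \geq \E[\bar\eta_r(Z)] \geq \eta^*,
\end{equation}
which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: free}]
Let $U_0(s) = L(\Omega^*/s)$ and $U_k(s) = \E[U_0(s+G_k)]$ for $s \geq 0$. These functions are finite for $s>0$, and the function in (c) is $U_1$. For $k \geq 1$, $U_k(s) = \int_s^\infty e^{s-t} U_{k-1}(t) \,\diff t$. Hence $U_k$ is locally absolutely continuous on $(0,\infty)$, $U_k(0+)=U_k(0)$, and
\begin{equation}
\label{eq: U ode}
U_k' = U_k-U_{k-1} \quad \text{almost everywhere.}
\end{equation}

Assume (c). Then $U_k(s) = \E[U_1(s+G_{k-1})]$ is convex for all $k \geq 1$. Approach $t>0$ from the left through points where \eqref{eq: U ode} holds. Since $U_{k-1}$ is lower semicontinuous, this gives $U_{k-1}(t) \leq U_k(t)-U_k'(t-)$. For $0<p \leq \min\{1,t\}$ it follows that
\[
pU_{k-1}(t) + (1-p)U_k(t) \leq U_k(t) - p\,U_k'(t-) \leq U_k(t-p).
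\]
Lemma~\ref{lem: verif} with $V_k(y)=U_k(y-k)$ gives $R(\Omega^*/N) \leq U_r(0) = \eta^*$. Together with \eqref{eq: lower}, this proves (b). Clearly (b) implies (a).

Assume (a). By Theorem~\ref{th: reduction}, $R(Z/N) \leq \eta^*$ for some $Z$. By \eqref{eq: lower} and Lemma~\ref{lem: opt}, $Z=\Omega^*$ almost surely. Thus $\E[U_0(\Lambda)] \leq \eta^*$ for every source.

Fix $s>0$ and $p \in (0,1]$. For $n>s$, consider the source in which all probabilities equal $s/n$, except that $p_{n+1}=p$ if the first $n$ trials contain exactly $r-1$ successes. As $n \to \infty$, $\Lambda$ converges in distribution to the following variable. Outside the event $A=\{G_{r-1} \leq s < G_r\}$ it equals $G_r$. On $A$ it equals $s+p$ with probability $p$, and otherwise $s+p$ plus an independent exponential variable. Since $\E[U_0(G_r) \mid A] = U_1(s)$, lower semicontinuity gives
\[
\eta^* \geq \eta^* + \Pr[A] \left( pU_0(s+p) + (1-p)U_1(s+p) - U_1(s) \right).
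\]
Here $\Pr[A]>0$. In view of \eqref{eq: U ode}, for each $p \in (0,1]$,
\[
U_1(t) - p\,U_1'(t) \leq U_1(t-p) \quad \text{for almost all } t>p.
\]
Let $U^\delta(t)$ be the average of $U_1(t+u)$ with respect to a smooth probability density supported on $0 \leq u \leq \delta$. Then $U^\delta$ is smooth and satisfies the same inequality for all $t>p$. A Taylor expansion as $p \to 0$ shows that $(U^\delta)'' \geq 0$. Letting $\delta \to 0$ gives (c).
\end{proof}

For $\alpha<0<\beta$, let $W^{\alpha,\beta}$ denote the value at time $1$ of $W$ stopped on leaving $(\alpha,\beta)$.

\begin{lemma}
\label{lem: limit}
Let $r \to \infty$ with $(a-r)/\sqrt r \to \alpha<0$ and $(b-r)/\sqrt r \to \beta>0$. Then $(\xi_r-r)/\sqrt r$ converges in distribution to $W^{\alpha,\beta}$.
\end{lemma}

\begin{proof}
The random walk $\zeta_k = r+G_k-k$ has increments of mean $0$ and variance $1$, all greater than $-1$. Let $\sigma$ be its exit time from $[a+1,b-1)$; this interval contains $r$ when $r$ is large. By \eqref{eq: Q}, the chain can be constructed so that $\xi_k=\zeta_k$ for $k<\sigma$. At an upward exit $\xi_\sigma=b$, and at a downward exit $\xi_\sigma=\zeta_\sigma \in [a,a+1)$. In the first case the chain stays at $b$. In the second it continues as a martingale bounded below by $a$. Hence $\E|\xi_r-\xi_{\min\{\sigma,r\}}| \leq 2$.

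The value of a path stopped on leaving an interval is continuous, as a function of the path and the endpoints, at almost every Brownian path. Donsker's theorem therefore shows that $(\xi_{\min\{\sigma,r\}}-r)/\sqrt r$ converges in distribution to $W^{\alpha,\beta}$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: sharp}]
Write $A=Z/\mu_1$. The estimator $Z/N$ incurs a loss exactly when $\Lambda \notin [A,MA]$. If $A=r+O(\sqrt r)$, this interval has length $2z\sqrt r+o(\sqrt r)$. For $Z=\Omega^*$ its endpoints are $r \pm z\sqrt r+o(\sqrt r)$, so $\eta^* \to 2\bar\Phi(z)$ by the central limit theorem. The convergence in distribution in Theorem~\ref{th: exact} implies that, for any choice of $a$ and $b$,
\begin{equation}
\label{eq: test}
R(Z/N) \geq \Pr[\xi_r \notin [A,MA]],
\end{equation}
with $\xi_r$ independent of $A$.

\emph{Part (a).} The equality in \eqref{eq: lim det} is the classical reflection formula. For $Z=\Omega^*$, take $a=A$ and $b=MA$. Theorem~\ref{th: exact} gives $R(\Omega^*/N) \leq \Pr[\xi_r \in \{a,b\}]$. By Lemma~\ref{lem: limit}, the limit superior of this is at most $\Pr[|W^{-z,z}| \geq z-\delta]$ for every $\delta>0$. It is thus at most \eqref{eq: lim det}.

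For the converse, by Theorem~\ref{th: reduction} it suffices to consider non-random $A$, depending on $r$. If $r \notin [A,MA]$, the source with all $p_i=1$ gives risk $1$. Otherwise, passing to a subsequence, $(A-r)/\sqrt r \to \alpha \in [-2z,0]$. Take $a=r+(\alpha-\delta)\sqrt r$ and $b=r+(\alpha+2z+\delta)\sqrt r$. By \eqref{eq: test} and Lemma~\ref{lem: limit}, the limit inferior of the guaranteed risk is at least the probability that $W$ leaves $(\alpha-\delta,\alpha+2z+\delta)$ by time $1$. Translating a symmetric convex set cannot increase its probability under a centred Gaussian measure \citep{Anderson55}. So that probability is at least $\Pr[\max_{t \leq 1}|W_t| \geq z+\delta]$. Letting $\delta \to 0$ proves (a).

\emph{Part (b).} For $0<u<\beta$,
\begin{equation}
\label{eq: reflection}
0 \leq \bar\Phi(u) + \bar\Phi(2\beta-u) - \Pr[W^{-\beta,\beta}>u] \leq 2\bar\Phi(2\beta).
\end{equation}
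Indeed, by reflection, $\bar\Phi(u)+\bar\Phi(2\beta-u)$ is the probability that $W$, stopped only at $\beta$, exceeds $u$ at time $1$. The lower barrier removes only paths that visit $-\beta$ and then $u$ by time $1$. These have probability $2\bar\Phi(2\beta+u)$.

Let $A$ be uniform on the stated interval, denoted by $[A_1,A_2]$, with $r$ large. The risk is $\E[h_r(\Lambda)]$, where $h_r(\nu) = \Pr[A>\nu]+\Pr[MA<\nu]$. The first term is convex for $\nu \geq A_1$, and the second for $\nu \leq MA_2$. So $h_r \in \mathcal C_{a,b}$ with $a=A_1$ and $b=MA_2$. As $r \to \infty$, $h_r(r+y\sqrt r)$ converges uniformly in $y$ to $\min\{1,(|y|-z+d)^+/(2d)\}$. Theorem~\ref{th: exact} and Lemma~\ref{lem: limit} give, with $\beta=z+d$,
\[
\lim_{r \to \infty} R(Z/N) = \frac 1 d \int_{z-d}^{z+d} \Pr[W^{-\beta,\beta}>u] \,\diff u.
\]
Now \eqref{eq: lim rand} follows from \eqref{eq: reflection}.

\emph{Part (c).} As $z \to \infty$,
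\begin{equation}
\label{eq: mills}
\bar\Phi(z+t/z)/\bar\Phi(z) \to e^{-t} \quad \text{uniformly for bounded } t.
\end{equation}
With $d=0.9/z$, the ratio of the right-hand side of \eqref{eq: lim rand} to $2\bar\Phi(z)$ thus tends to $(e^{0.9}-e^{-2.7})/1.8 < 1.33$. This gives the upper bound.

For the lower bound, the barriers are chosen at random. By the intermediate value theorem, there is $y_0 \in (0.9,1)$ with
\[
e^{y_0} \left( 1+(y_0-1)e^{y_0} \right) = 1+y_0.
\]
Let $\kappa = e^{y_0}/(1+y_0)$, so that $\kappa > e^{0.9}/1.9 > 1.29$. Then $\rho(y) = \kappa y e^y$ is a probability density on $[0,y_0]$. Draw $y$ from $\rho$, and put $\beta=z+y/z$, $a=r-\beta\sqrt r$ and $b=r+\beta\sqrt r$. By Lemma~\ref{lem: limit}, $(\xi_r-r)/\sqrt r$ converges in distribution to the corresponding mixture $V$ of the variables $W^{-\beta,\beta}$. The distribution of $V$ is symmetric and has no atoms. In particular, the distribution functions converge uniformly.

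Average \eqref{eq: test} over $y$, and bound the result below by its infimum over fixed $A$. Only intervals $[A,MA]$ that meet the range of $\xi_r$ matter, and these have length $2z\sqrt r+o(\sqrt r)$ uniformly. Using Theorem~\ref{th: reduction} and the symmetry of $V$,
\begin{equation}
\label{eq: lower rand}
\liminf_{r \to \infty} \Rrand \geq \inf_{c \geq 0} \left( \Pr[V>z+c/z] + \Pr[V>z-c/z] \right).
\end{equation}
For $c \geq y_0$ the first term is zero and the second is non-decreasing. So the infimum can be restricted to $c \leq y_0$. By \eqref{eq: reflection} and \eqref{eq: mills}, as $z \to \infty$,
\[
\frac{\Pr[V>z+c/z]}{\bar\Phi(z)} \to \Psi(c) = \int_{\max\{c,0\}}^{y_0} \left( e^{-c}+e^{c-2y} \right) \rho(y) \,\diff y
\]
uniformly for $|c| \leq y_0$. For $0 \leq c \leq y_0$,
\[
\int_c^{y_0} \rho(y) \,\diff y = 1-\kappa-\kappa(c-1)e^c, \qquad
\int_c^{y_0} e^{-2y}\rho(y) \,\diff y = \kappa(1+c)e^{-c}-1.
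\]
These give $\Psi(-c) = e^c+(\kappa-1)e^{-c}$ and $\Psi(c) = 2\kappa-\Psi(-c)$. The ratio of the right-hand side of \eqref{eq: lower rand} to $2\bar\Phi(z)$ therefore tends to $\kappa>1.29$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: conf}]
The event in question is $a \leq \Lambda \leq b$. Suppose $b-a \geq 1$, and let $h \in \mathcal C_{a,b}$ vanish on $(a,b)$. By \eqref{eq: Q} and \eqref{eq: c}, $1-Q^k h(a+y) = c_k(y,b-a)$ for $k \geq 1$. Theorem~\ref{th: exact} shows that the infimum of $\Pr[a<\Lambda<b]$ is $c_r(r-a,b-a)$. By induction, $c_k$ is jointly continuous. Comparison with $(a-\delta,b+\delta)$ as $\delta \to 0$ gives the same value for the closed interval.

If $b-a<1$, then $[a,b]$ lies in an open interval of length $1$. The infimum is thus $0$, in agreement with the definition of $c_r$. The expression for $\Rdet$ follows from Theorem~\ref{th: reduction}, with $a=\Omega/\mu_1$ and $b=Ma$.
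\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: indep}]
Conditioning on $\mathcal H_0$, the $p_i$ may be taken as constants, and the trials as independent. Let $B_n$ be the number of successes in the first $n$ trials, and $\lambda_n=\sum_{i \leq n} p_i$. \citet[theorem~4]{Hoeffding56} compares $\Pr[B_n \leq c]$, for integer $c$, with its value for the binomial distribution with the same $n$ and mean. It is at most that value if $c \leq \lambda_n-1$, and at least that value if $c \geq \lambda_n$. Arbitrarily many sure failures can be appended, so the same comparisons hold with the Poisson distribution. Taking $c=r-1$,
\begin{align*}
\Pr[N \leq n] &\leq \Pr[G_r \leq \lambda_n] && \text{if } \lambda_n \leq r-1, \\
\Pr[N > n] &\leq \Pr[G_r > \lambda_n] && \text{if } \lambda_n \geq r.
\end{align*}
The first inequality, applied to all $n$ with $\lambda_n<a$, gives $\Pr[\Lambda<a] \leq \Pr[G_r<a]$. If $\Pr[\Lambda>b]>0$, there is a largest $n$ with $\lambda_n \leq b$, and it has $\lambda_n>b-1 \geq r$. Then $\Pr[\Lambda>b] = \Pr[N>n] \leq \Pr[G_r>b-1]$.

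Conversely, take $n$ trials of probability $(b-1+\delta)/n$, followed by sure successes. If $N>n$, then $\Lambda>b$. Both bounds are approached simultaneously as $n \to \infty$ and then $\delta \to 0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{Freedman73}
D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.}, 1:910--925, 1973.
\end{thebibliography}

\end{document}
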